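\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rel}{\mathcal{N}}
\newcommand{\cat}[1]{\mathrm{#1}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Person-Free Identifiability of Multinomial Processing Tree-IRT Models
from One Response per Item \\ Technical Report}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

A patient who takes the Philadelphia Naming Test (PNT) names each picture once.
The identifiability analysis of the multinomial processing tree-IRT model by
Womack et al.\ (2023) treats each patient's response probabilities as known, but
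enrolling more patients does not reveal them. We ask how many items are needed
to identify the item parameters when each item is answered once and the
distribution of abilities is unknown. For the eight-category PNT model, three
items suffice, provided that phonological ability varies among respondents and
phonological difficulty varies among items.

We then consider any tree of $d$ Rasch processes in which every process affects
the response and none is repeated along a path. Under binary scoring, with
generic difficulties and a nondegenerate population (for example, one with a
density), the answer has exact order $d\log d$ for every such tree. Up to
$(1-o(1))\,d\log_2d$ items, no contrast of difficulties is identified, even
locally. From $(4+o(1))\,d\log_2d$ items on, under any scoring, the difficulties
are identified up to shifts and symmetries of the tree, and they can be
estimated at the parametric rate.

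\section{Understanding the Question}

The model of \citet{walker} explains a naming response as the end of a path
through a tree of latent processes. Most of these processes succeed with a Rasch
probability, determined by an ability of the respondent and a difficulty of the
item. \citet{womack} ask whether the table of response probabilities, with one
distribution for each respondent and item, determines the parameters. They
reduce the question to a transformation indexed by a scalar $\eta$. They find
that it can be nontrivial only if the phonological abilities are all equal or
the phonological difficulties are all equal.

That table is what one would learn by testing the same patients infinitely often.
An actual study has a fixed list of $K$ pictures and grows by adding
respondents, each of whom brings six new parameters and one response per
picture. This is the incidental parameter problem of \citet{neyman}. In the
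Rasch model it is solved by conditioning on the total score \citep{rasch}, which
allows the items to be calibrated with no model for the population. In a
processing tree the successes of the individual processes are hidden, so their
total scores are unavailable. We ask whether such \emph{person-free} calibration
is still possible, and how long the test must be.

There is reason for doubt. For binary factor models with free loadings,
\citet{cui} show that leaving the ability distribution unrestricted destroys
identifiability at almost every parameter value and every finite test length.
The general tool for positive results is functional differencing
\citep{bonhomme}, which looks for functions of the responses with mean zero at
every ability. \citet{dano} count such functions in logit models with
multidimensional fixed effects, and \citet{davezies} construct them for certain
non-logistic links. Their existence does not by itself give identification, and
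both papers concern responses driven by a single linear index. The closest
psychometric result is that of \citet{sanmartin}, who identify the
one-dimensional Rasch model with guessing under an unknown ability distribution,
after fixing one difficulty and one guessing parameter. We know of no
corresponding result for trees with several hidden Rasch processes. This
includes the simplest such tree, the conjunctive model
$P(\text{correct})=\psi_1\cdots\psi_d$ \citep{whitely,maris}, when only the final
response is recorded.

Section~\ref{sec:pnt} answers the question for the PNT by explicit formulas
(Theorem~\ref{thm:pnt}). The conditions needed are the two that
\citet{womack} isolate. Section~\ref{sec:general} contains our main result
(Theorem~\ref{thm:main}), for the class of trees defined in
Section~\ref{sec:model}. It shows that the generic possibility of person-free
calibration does not depend on the shape of the tree, and that under binary
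scoring neither does the order of the required test length.

\section{Model Architecture}\label{sec:model}

Write $a_s=e^{\theta_s}$ for a respondent's ability on process $s$ and
$b_{ks}=e^{\delta_{ks}}$ for the difficulty of item $k$. Intercepts are absorbed
into the abilities. A \emph{Rasch process} succeeds with probability
\[
\psi_{sk}=\frac{a_s}{a_s+b_{ks}}.
\]
The parameters of the $T$ respondents are independent draws from an unknown
distribution $G$, the \emph{population}. Given those parameters, a respondent's
answers $R_1,\dots,R_K$ are independent with distributions $P_1,\dots,P_K$. What
can be learned as $T\to\infty$ is the \emph{response law}
\[
P(R_1=c_1,\dots,R_K=c_K)=\int\prod_{k=1}^KP_k(c_k)\,dG .
\]
The item parameters are \emph{identified} if every choice of item parameters and
population with the same response law has equivalent item parameters, in the
sense defined below. The competing population is always unrestricted. We make no
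claim to identify $G$.

\paragraph{The PNT tree.}
Processes $1,3,4,5,6$ are Rasch processes. The probability $\psi_2$ belongs to
the respondent, $\psi_{7k}$ belongs to the item, and $\psi_8$ is global; all
three lie in $(0,1)$. Thus $G$ is a distribution on $\RR^5\times(0,1)$. We count
$\psi_8$ among the item parameters. Two sets of item parameters are equivalent
if they differ by shifts $\delta_{ks}\mapsto\delta_{ks}+c_s$.

\paragraph{Rasch trees.}
A \emph{Rasch tree} is a finite binary tree whose internal nodes are labeled by
Rasch processes $1,\dots,d$ and whose leaves are labeled by response categories.
A process may label many nodes, but not two on the same path. Each category
probability $p_c(\psi_1,\dots,\psi_d)$ is then a \emph{multiaffine} polynomial
(of degree at most one in each variable) with integer coefficients. We also
require that every variable occur in some $p_c$.

A permutation $\pi$ and signs $\epsilon_s=\pm1$ act by replacing $\psi_s$ with
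$\psi_{\pi(s)}$ if $\epsilon_s=1$, and with $1-\psi_{\pi(s)}$ if $\epsilon_s=-1$.
Let $\Gamma$ be the finite group of pairs $(\pi,\epsilon)$ that preserve every
$p_c$. Two difficulty matrices are \emph{equivalent} if
\begin{equation}\label{eq:equiv}
b'_{ks}=c_s\,b_{k\pi(s)}^{\epsilon_s}\quad\text{for all }k,s,
\end{equation}
for some $(\pi,\epsilon)\in\Gamma$ and nonzero constants $c_s$. Equivalent
matrices cannot be distinguished, because the same change can be made to the
abilities. We also use \eqref{eq:equiv} for matrices with nonzero complex
entries.

A matrix $b$ is \emph{generic} if its entries are algebraically independent over
$\QQ$. This holds for Lebesgue almost every $\delta\in\RR^{K\times d}$. A
population is \emph{nondegenerate} if no nonzero polynomial in
$a=(a_1,\dots,a_d)$ vanishes $G$-almost surely. Every population with a density
is nondegenerate, whatever its shape or dependence structure.

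\section{Probability equations for a single administration}\label{sec:eq}

For the PNT, let $\mathcal D=\{\cat S,\cat U,\cat{AN}\}$ and
$\mathcal L=\{\cat C,\cat M,\cat F,\cat N\}$. Summing over paths, and dropping
the item index from the Rasch probabilities, gives
\begin{equation}\label{eq:pnt}
\begin{aligned}
P_k(\mathcal D)&=\psi_1(1-\psi_2\psi_3), &
P_k(\cat{AN})&=P_k(\mathcal D)(1-\psi_6)(1-\psi_8),\\
P_k(\mathcal L)&=\psi_1\psi_2\psi_3, &
P_k(\cat N)&=P_k(\mathcal L)(1-\psi_6)(1-\psi_{7k}),\\
P_k(\cat C)&=P_k(\mathcal L)\psi_4\psi_5\psi_6, &
P_k(\cat M)&=P_k(\mathcal L)\psi_4(1-\psi_5)\psi_6,\\
P_k(\cat S)&=\psi_1\psi_2(1-\psi_3)\psi_6, &
P_k(\cat F)&=P_k(\mathcal L)\{(1-\psi_4)\psi_6+(1-\psi_6)\psi_{7k}\},
\end{aligned}
\end{equation}
and $P_k(\cat{NA})=1-\psi_1$.

For a Rasch tree, choose rational scores $\lambda_c$ such that
$f=\sum_c\lambda_cp_c$ depends on every variable and has symmetry group exactly
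$\Gamma$. This only requires avoiding finitely many proper linear subspaces.
With two categories we take $f$ to be the probability of the first. For an item
$k$ and a set of items $A$, put
\[
y_k(a)=f\Big(\frac{a_1}{a_1+b_{k1}},\dots,\frac{a_d}{a_d+b_{kd}}\Big),
\qquad y_A=\prod_{k\in A}y_k .
\]
The response law determines the moments
\begin{equation}\label{eq:moments}
\mu_A=E\prod_{k\in A}\lambda_{R_k}=\int y_A\,dG,
\end{equation}
and with two categories these moments determine the law. No power of $y_k$ above
the first appears, because each item is answered once.

For a set of items $I$, let $W_I(b)$ be the complex span of the $y_A$ with
$A\subseteq I$. Let $\Rel_I(b)$ be the space of \emph{relations}, that is, of
multiaffine polynomials $Q$ with $Q((y_k)_{k\in I})\equiv0$. Each relation is a
linear restriction on \eqref{eq:moments} that holds in every population.

These definitions make sense for $b_{ks}\in\PP^1=\CC\cup\{\infty\}$, where
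$b_{ks}=\infty$ means $\psi_{sk}=0$. Let $h(n)$ be the largest possible dimension
of $W_I(b)$ when $|I|=n$. Clearing the common denominator turns each $y_A$ into a
polynomial of degree at most $n$ in each $a_s$. Hence
\begin{equation}\label{eq:upper}
h(n)\le\min\{2^n,(n+1)^d\}.
\end{equation}
The coefficients of these polynomials are polynomials over $\QQ$ in the
homogeneous coordinates of $b$. The maximum $h(n)$ is therefore attained at every
generic $b$.

\section{Identifiability analysis for the naming test}\label{sec:pnt}

Suppose that $K\ge3$, that $\theta_6$ is not almost surely constant, and that the
$\delta_{k6}$ are not all equal. From \eqref{eq:pnt},
\[
x_k:=\frac{P_k(\mathcal D)}{P_k(\cat{AN})}=\frac{1+a_6/b_{k6}}{1-\psi_8},
\qquad
x_k^*:=\frac{P_k(\mathcal L)}{P_k(\cat N)}=\frac{1+a_6/b_{k6}}{1-\psi_{7k}}.
\]
Take distinct items $j,k,l$. Let $E_1$ denote expectation over respondents given
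$R_j=R_k=R_l=\cat{AN}$. The means and cross moments of $x_j,x_k,x_l$ under $E_1$
are finite and observable. For instance,
\[
E_1(x_jx_l)=
\frac{P(R_j\in\mathcal D,\ R_k=\cat{AN},\ R_l\in\mathcal D)}{P(R_j=R_k=R_l=\cat{AN})}.
\]
The conditional distribution has the same null sets as $G$, so
\[
\Cov_1(x_j,x_l)=\frac{\Var_1(a_6)}{(1-\psi_8)^2\,b_{j6}b_{l6}}>0 .
\]
A competitor with the same response law has the same positive covariances, so
the formulas below apply to it as well. First,
\begin{equation}\label{eq:r}
r_{jk}:=\frac{b_{j6}}{b_{k6}}=\frac{\Cov_1(x_k,x_l)}{\Cov_1(x_j,x_l)} .
\end{equation}
Next, $x_k-(1-\psi_8)^{-1}=r_{jk}\{x_j-(1-\psi_8)^{-1}\}$. Choosing a pair with
$r_{jk}\ne1$ gives
\begin{equation}\label{eq:psi8}
\frac1{1-\psi_8}=\frac{r_{jk}E_1x_j-E_1x_k}{r_{jk}-1}.
\end{equation}
For any $j\ne k$, let $E_2$ denote expectation given $R_j=\cat{AN}$ and
$R_k=\cat N$. Both $E_2x_j$ and $E_2x_k^*$ are observable in the same way, and
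\begin{equation}\label{eq:psi7}
1-\psi_{7k}=\frac{1+r_{jk}\{(1-\psi_8)E_2x_j-1\}}{E_2x_k^*}.
\end{equation}

With $\psi_{7k}$ known, define the following functions of $R_k$, where $\one$
denotes an indicator.
\begin{center}
\begin{tabular}{clll}
\toprule
$s$ & $X_{sk}$ & $Y_{sk}$ & $w_{sk}$\\
\midrule
1 & $1-\one_{\cat{NA}}$ & $\one_{\cat{NA}}$ & $1$\\
3 & $\one_{\mathcal L}-\one_{\cat N}/(1-\psi_{7k})$ & $\one_{\cat S}$ & $\psi_1\psi_2\psi_6$\\
4 & $\one_{\cat C}+\one_{\cat M}$ & $\one_{\cat F}-\one_{\cat N}\psi_{7k}/(1-\psi_{7k})$ & $\psi_1\psi_2\psi_3\psi_6$\\
5 & $\one_{\cat C}$ & $\one_{\cat M}$ & $\psi_1\psi_2\psi_3\psi_4\psi_6$\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:pnt}, the means of $X_{sk}$ and $Y_{sk}$ for a given respondent are
$w_{sk}\psi_{sk}$ and $w_{sk}(1-\psi_{sk})$, with $w_{sk}>0$. Rasch's pairwise
comparison now applies, and for $j\ne k$,
\begin{equation}\label{eq:rest}
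\frac{b_{js}}{b_{ks}}=\frac{E(Y_{sj}X_{sk})}{E(X_{sj}Y_{sk})},\qquad s=1,3,4,5 .
\end{equation}

Equations \eqref{eq:r}--\eqref{eq:rest} express every item parameter, up to
shifts, as a function of the response law that is smooth near the true law.
Together with the delta method, they prove the following.

\begin{theorem}\label{thm:pnt}
In the PNT model, suppose that $K\ge3$, that $\theta_6$ is not $G$-almost surely
constant, and that the $\delta_{k6}$ are not all equal. Then $\psi_8$, all
$\psi_{7k}$ and all contrasts $\delta_{js}-\delta_{ks}$ are identified.
Substituting sample frequencies in \eqref{eq:r}--\eqref{eq:rest} gives
$\sqrt T$-consistent, asymptotically normal estimators.
\end{theorem}

\section{The details for a general tree}\label{sec:general}

The calculation above relies on error categories that isolate the processes one
at a time. A general Rasch tree has no such categories, and it may report a
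single bit. We first find the test length at which relations appear. We then
show that the relations determine the difficulties, and finally that the
response law determines the relations.

\subsection{Counting the relations}

Let $\kappa=\kappa(d)$ be the largest $n$ for which there are $d$ partitions of
$\{1,\dots,n\}$ with the following property:
\begin{equation}\label{eq:cover}
\text{every subset is a disjoint union of blocks, at most one from each partition.}
\end{equation}
Partitions into singletons show that $\kappa\ge d$. Counting the possible unions
shows that $2^\kappa\le(\kappa+1)^d$.

\begin{lemma}\label{lem:indep}
For every Rasch tree, $h(n)=2^n$ whenever $n\le\kappa$.
\end{lemma}

\begin{proof}
It suffices to find one matrix $b$ with $\kappa$ rows for which the $y_A$ are
linearly independent. Take partitions satisfying \eqref{eq:cover}. Attach to each
block $B$ of partition $s$ a number $\beta_{sB}$, with all these numbers
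algebraically independent, and set $b_{ks}=\beta_{sB}$ for $k\in B$.

Suppose that $\sum_{A'}c_{A'}y_{A'}=0$ nontrivially, and let $A$ be maximal under
inclusion with $c_A\ne0$. Write $A$ as a disjoint union of blocks $B_s$,
$s\in\Sigma$, with $B_s$ from partition $s$. Multiply the relation by
$\prod_{s\in\Sigma}(a_s+\beta_{sB_s})^{|B_s|}$, and then set $a_s=-\beta_{sB_s}$
for all $s\in\Sigma$.

The function $y_k$ has a pole on the hyperplane $a_s=-\beta_{sB_s}$ only if
$k\in B_s$, and this pole is simple. So every term with $A'\not\supseteq A$
vanishes, and by maximality only the term of $A$ remains. It equals $c_A$ times
the product, over $s\in\Sigma$ and $k\in B_s$, of $-b_{ks}\,\partial_sf$
evaluated at
\[
\psi_r=\frac{\beta_{rB_r}}{\beta_{rB_r}-b_{kr}}\quad(r\in\Sigma\setminus\{s\}),
\qquad
\psi_r=\frac{a_r}{a_r+b_{kr}}\quad(r\notin\Sigma).
\]
Here $k\notin B_r$ because the blocks are disjoint. These arguments are
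algebraically independent over $\QQ$, and $\partial_sf$ is a nonzero polynomial
over $\QQ$. The remaining term is therefore nonzero, a contradiction.
\end{proof}

\begin{lemma}\label{lem:kappa}
As $d\to\infty$, $\kappa=d\log_2d+O(d\log\log d)$.
\end{lemma}

\begin{proof}
The upper bound follows from $2^\kappa\le(\kappa+1)^d$. For the lower bound, let
$d$ be large and put
\[
g=\lfloor\log_2(d/\ln^2d)\rfloor,\qquad q=2^g-1,\qquad r=d-\lceil4d/\ln d\rceil,
\]
so that $(d-r)/q\ge4\ln d$. Divide $rg$ items into $r$ groups of size $g$. Each
process draws one of the $q$ nonempty subsets of each group, uniformly and
independently. Its $r$ subsets, completed by singletons, form its partition.

A set $A$ is a union as in \eqref{eq:cover} if its nonempty intersections with
the groups can be matched to distinct processes that drew them. Suppose this
fails for some $A$. By Hall's theorem there are then $j$ nonempty subsets of
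distinct groups, with $1\le j\le r$, and $j-1$ processes such that no other
process drew any of these subsets. There are at most $(rqd)^j\le d^{3j}$ such
configurations. Each has probability
\[
(1-1/q)^{j(d-j+1)}\le e^{-j(d-r)/q}\le d^{-4j}.
\]
The probability of failure is at most $\sum_{j\ge1}d^{-j}<1$. Hence
$\kappa\ge rg=d\log_2d-O(d\log\log d)$.
\end{proof}

Let $\nu=\nu(d)$ be the least integer exceeding $\kappa$ with
\begin{equation}\label{eq:nu}
2^\kappa(4/3)^{\nu-\kappa}>(\nu+1)^d .
\end{equation}
By Lemma~\ref{lem:kappa}, this inequality holds for large $d$ at
$\kappa+\lceil Cd\log\log d\rceil$, if $C$ is a large enough constant. So
$\nu=d\log_2d+O(d\log\log d)$ as well.

We record three consequences of \eqref{eq:nu}. First, $h(\nu)<2^\nu$ by
\eqref{eq:upper}. Second, $2^\nu>3^d$, so $2\nu>3d$. Third, since
$h(\kappa)=2^\kappa$, there is an integer $n$ with $\kappa\le n<\nu$ and
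\begin{equation}\label{eq:slow}
h(n+1)<\tfrac43\,h(n).
\end{equation}
From now on we fix this $n$ and put $m=2\nu$.

\subsection{Assuming two categories and $K\le\kappa$}\label{sec:short}

We use the familiar passage from linear independence to nonidentification
\citep{chamberlain,cui}. Let $b$ be generic and $G$ nondegenerate. Put
$Y(a,b)=(y_A(a))_{A\ne\emptyset}\in\RR^{2^K-1}$ and $\mu=\int Y(a,b)\,dG$.

The point $\mu$ is interior to the convex hull of $\{Y(a,b):a\in(0,\infty)^d\}$.
Otherwise some nonconstant affine function would be nonnegative on this set and
nonpositive at $\mu$. It would then vanish at $Y(a,b)$ for $G$-almost every $a$,
and so for every $a$ by nondegeneracy. This contradicts Lemma~\ref{lem:indep}.

It follows that $\mu$ is interior to the convex hull of finitely many points
$Y(a^i,b)$. It remains interior to the convex hull of the $Y(a^i,b')$ for every
$b'$ near $b$. Every such $b'$ therefore reproduces the response law with a
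suitable population.

\subsection{Assuming that two tests have the same relations}

Let $|I|=m$. In this subsection $b$ and $b'$ are $m\times d$ matrices with nonzero
complex entries. Primed functions, such as $y_k'$, are formed from $b'$ and a
second ability vector $a'$. We will prove the following.

\begin{lemma}\label{lem:rel}
If $b$ is generic and $\Rel_I(b')\subseteq\Rel_I(b)$, then $b'$ is equivalent to
$b$.
\end{lemma}

The space of relations has its smallest dimension at generic $b$, so the
hypothesis gives $\Rel_I(b')=\Rel_I(b)$. Until Section~\ref{sec:special} we
assume that $b'$ is also generic. No independence between $b$ and $b'$ is
assumed.

\subsubsection{Implications for the abilities}

We construct rational functions $\Phi=(\tilde a_1,\dots,\tilde a_d)$ of $a'$ with
\begin{equation}\label{eq:Phi}
y_k\circ\Phi=y'_k\qquad(k\in I).
\end{equation}
The difficulty is that only multiaffine identities are known to pass from one
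test to the other. We use the slow growth \eqref{eq:slow} to find common
denominators, as in the classical proof that domains of subexponential growth
satisfy the Ore condition.

Since the relations agree, $y_A\mapsto y'_A$ extends to a linear isomorphism
$w\mapsto w'$ from $W_I(b)$ to $W_I(b')$. It satisfies $(w_1w_2)'=w_1'w_2'$
whenever $w_1$ and $w_2$ are formed from disjoint sets of items. Fix disjoint
sets $J_1,J_2\subset I$ of size $n$, and write $W_i=W_{J_i}(b)$.

Call a rational function $\varphi$ of $a$ \emph{transferable} if
$\varphi=p_1/q_1=p_2/q_2$ with $p_i,q_i\in W_i$ and $q_i\ne0$. The identity
$p_1q_2=p_2q_1$ then gives
\[
\tilde\varphi:=p_1'/q_1'=p_2'/q_2'.
\]
Any representation over $W_1$ can be compared with any representation over
$W_2$, so $\tilde\varphi$ depends on neither choice. Constants transfer to
themselves.

For $z\in(\PP^1)^d$, let $y_z$ be the function belonging to a hypothetical item
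with difficulties $z$. By the definition of $h$, we have
$\dim(W_i+y_zW_i)\le h(n+1)$. By \eqref{eq:slow}, the subspace
$\{u\in W_i:uy_z\in W_i\}$ thus has codimension less than $\frac13\dim W_i$.
Consequently,
\begin{equation}\label{eq:three}
\text{any three functions $y_z$ are multiplied into $W_i$ by a common nonzero $u\in W_i$.}
\end{equation}
In particular, every $y_z$ is transferable. If $z$ is the row $b_k$ of an actual
item, then $\tilde y_z=y_k'$. To see this, choose $i$ with $k\notin J_i$ and
apply the isomorphism to an identity $uy_k=p$ with $u,p\in W_i$.

Fix $s$ and a point $z$ with $z_s$ finite. Let $z^0$ and $z^\infty$ be obtained by
replacing $z_s$ with $0$ and $\infty$. Since $f$ is affine in $\psi_s$,
\begin{equation}\label{eq:split}
(a_s+z_s)\,y_z=a_s\,y_{z^0}+z_s\,y_{z^\infty}.
\end{equation}
At $z=(1,\dots,1)$ this gives $a_s=(y_z-y_{z^\infty})/(y_{z^0}-y_z)$, where the
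denominator is nonzero because $f$ depends on $\psi_s$. By \eqref{eq:three},
$a_s$ is transferable. This defines $\tilde a_s$.

Return to a general $z$ with $z_s$ finite. Write $a_s=p/q$ with $p,q\in W_2$, and
choose $u\in W_1$ as in \eqref{eq:three} for $y_z,y_{z^0},y_{z^\infty}$. Then
\eqref{eq:split} becomes
\[
(p+z_sq)(uy_z)=p\,(uy_{z^0})+z_sq\,(uy_{z^\infty}).
\]
Each term is an element of $W_2$ times an element of $W_1$. We apply the
isomorphism and divide by $(p'+z_sq')u'$, which is nonzero because $p+z_sq$ and
$u$ are. This yields
\[
\tilde y_z=\frac{\tilde a_s}{\tilde a_s+z_s}\,\tilde y_{z^0}
+\frac{z_s}{\tilde a_s+z_s}\,\tilde y_{z^\infty}.
\]
Start at $z=b_k$ and apply this for $s=1,\dots,d$ in turn. We reach the points of
$\{0,\infty\}^d$, where $y_z$ is a constant, namely a value of $f$ on
$\{0,1\}^d$. The resulting expression is the multiaffine interpolation formula
for $f$ at the point $(\tilde a_s/(\tilde a_s+b_{ks}))_s$. This proves
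\eqref{eq:Phi}.

\subsubsection{Implications for $\Phi$}

We show that $\Phi$ is an automorphism of $(\PP^1)^d$. The argument adapts the
invariance of logarithmic differential forms \citep{iitaka}.

First, $\Phi$ is dominant. Indeed, $a_s'\,\partial y_k'/\partial a_s'$ is the
polynomial $\psi_s(1-\psi_s)\partial_sf$ evaluated at the success probabilities
of item $k$. These $d$ polynomials are linearly independent, because only the
$s$th has degree two in $\psi_s$. Their evaluation matrix at suitable $d$ points
is therefore nonsingular, and so is the Jacobian of $d$ of the $y_k'$ for generic
$b'$. By \eqref{eq:Phi}, the Jacobian of $\Phi$ is not identically zero.

Let $D$ be the union of the hypersurfaces $a_s=-b_{ks}$ in $(\PP^1)^d$. Let
$\Omega$ be the space of rational $d$-forms with at most simple poles on $D$ and
no other poles. Explicitly,
\begin{equation}\label{eq:Omega}
\Omega=\Big\{\frac{p(a)\,da_1\wedge\dots\wedge da_d}{\prod_{k,s}(a_s+b_{ks})}:
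\ p\text{ has degree at most $m-2$ in each }a_s\Big\}.
\end{equation}
Define $D'$ and $\Omega'$ from $b'$ in the same way. We claim that
$\Phi^*\Omega\subseteq\Omega'$.

Let $\omega\in\Omega$, and let $E$ be an irreducible hypersurface in the space of
$a'$. The map $\Phi$ is holomorphic near a general point of $E$, and we work
there. Let $\Sigma$ be the set of $s$ for which $\tilde a_s\equiv-b_{k(s)s}$ on
$E$ for some item $k(s)$. If $\Sigma$ is empty, then $\Phi^*\omega$ has no pole on
$E$. Otherwise fix $s_0\in\Sigma$, let $\tau$ be a local equation of $E$, and
write
\[
\tilde a_s+b_{k(s)s}=\tau^{e_s}u_s\qquad(s\in\Sigma),
\]
with integers $e_s\ge1$ and nonvanishing holomorphic $u_s$. Absorbing a root of
$u_{s_0}$ into $\tau$, we may take $u_{s_0}=1$. For $s\notin\Sigma$, let $u_s$ be
$\tilde a_s$ or $1/\tilde a_s$, chosen to be holomorphic. Then $\Phi^*\omega$ is a
holomorphic multiple of
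\[
\frac{d\tau}{\tau}\wedge\bigwedge_{s\ne s_0}du_s .
\]
Any pole on $E$ is therefore simple. Moreover, a pole can occur only if the
restrictions to $E$ of the $u_s$, $s\ne s_0$, are functionally independent.
Assume that they are. We must show that $E\subseteq D'$.

Put $k=k(s_0)$ and $\Sigma_k=\{s\in\Sigma:k(s)=k\}$. The arguments of $f$ in
$y_k\circ\Phi$ are of three kinds.
\begin{itemize}
\item For $s\in\Sigma_k$, the argument is $1-b_{ks}\tau^{-e_s}/u_s$.
\item For $s\in\Sigma\setminus\Sigma_k$, it restricts on $E$ to the constant
$b_{k(s)s}/(b_{k(s)s}-b_{ks})$. These constants are algebraically independent
over $\QQ$.
\item For $s\notin\Sigma$, it is a nonconstant M\"obius function of $u_s$, finite
at the general point of $E$.
\end{itemize}
Expand $f=\sum_{B\subseteq\Sigma_k}f_B\prod_{s\in B}\psi_s$, where the $f_B$ are
polynomials over $\QQ$ in the other variables. By the last two items, each
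nonzero $f_B$ restricts on $E$ to a nonzero rational function of
$(u_s)_{s\notin\Sigma}$. Let $e$ be the largest weight $\sum_{s\in B}e_s$ among
the sets $B$ with $f_B\ne0$. We have $e>0$ because $f$ depends on $\psi_{s_0}$.
The restriction of $\tau^e\,(y_k\circ\Phi)$ to $E$ is
\[
\sum_{B\text{ of weight }e}f_B|_E\prod_{s\in B}\frac{-b_{ks}}{u_s}.
\]
Distinct sets of equal weight remain distinct when $s_0$ is deleted. The terms
thus involve distinct monomials in the independent functions $u_s$,
$s\in\Sigma_k\setminus\{s_0\}$, and the sum is nonzero. Hence
$y_k'=y_k\circ\Phi$ has a pole on $E$. All poles of $y_k'$ lie in $D'$, which
proves the claim.

Since $\Phi$ is dominant, $\Phi^*$ is injective. Both spaces have dimension
$(m-1)^d$, so $\Phi^*\Omega=\Omega'$. As $m\ge3$, the numerators in
\eqref{eq:Omega} define a Segre--Veronese embedding of $(\PP^1)^d$, and likewise
for $\Omega'$. Under these embeddings the dominant map $\Phi$ is the restriction
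of a projective linear isomorphism. It is therefore an automorphism. Every
automorphism of $(\PP^1)^d$ permutes the factors and acts on each by a M\"obius
transformation, so $\Phi^{-1}$ has the form
\[
a_s'=M_s(a_{\pi(s)}),\qquad M_s\in\mathrm{PGL}_2(\CC).
\]

\subsubsection{Implications for the difficulties}

The poles of $y_k$ are exactly the hypersurfaces $a_s=-b_{ks}$, and similarly for
$y_k'$. So \eqref{eq:Phi} gives
\begin{equation}\label{eq:bprime}
-b'_{ks}=M_s(-b_{k\pi(s)}).
\end{equation}
Thus the following identity in $a$ holds at each of the $m$ points $x=-b_k$:
\begin{equation}\label{eq:identity}
f\bigg(\Big(\frac{a_s}{a_s-x_s}\Big)_s\bigg)=
f\bigg(\Big(\frac{M_s(a_{\pi(s)})}{M_s(a_{\pi(s)})-M_s(x_{\pi(s)})}\Big)_s\bigg).
\end{equation}
The $M_s$ are defined over a field of transcendence degree at most $3d$ over
$\QQ$. Some row $b_k$ is algebraically independent over this field. Otherwise the
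entries of $b$ would have transcendence degree at most $3d+m(d-1)<md$. Hence
\eqref{eq:identity} holds identically in $a$ and $x$.

Fix $s$ and put $r=\pi(s)$. The operator $a_r\partial_{a_r}+x_r\partial_{x_r}$
annihilates the left side of \eqref{eq:identity}. The right side depends on
$(a_r,x_r)$ only through $M_s(a_r)/M_s(x_r)$, and it does so nontrivially.
Writing $\dot M_s$ for the derivative, we get
\[
\frac{a_r\dot M_s(a_r)}{M_s(a_r)}=\frac{x_r\dot M_s(x_r)}{M_s(x_r)} .
\]
Both sides must be constant, so $M_s(t)=c_st^{\epsilon_s}$ with
$\epsilon_s=\pm1$. Now \eqref{eq:identity} says that $(\pi,\epsilon)\in\Gamma$,
and \eqref{eq:bprime} is \eqref{eq:equiv}. This proves Lemma~\ref{lem:rel} when
$b'$ is generic.

\subsubsection{Implications for a nongeneric competitor}\label{sec:special}

On the Zariski open set where $\dim\Rel_I$ is minimal, $x\mapsto\Rel_I(x)$ is a
morphism over $\QQ$ to a Grassmannian. Let $\rho(x)$ be its coordinates in a
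standard affine chart containing $\Rel_I(b)$, and put $L=\QQ(\rho(b))$.

Each conjugate of $b$ under $\mathrm{Aut}(\CC/L)$ is generic and has the same
relations as $b$. It is thus equivalent to $b$. The equivalence class is a finite
union of cosets of a subtorus, so it is Zariski closed in $(\CC^*)^{md}$. It
therefore contains the closure $Z$ of the set of conjugates. The set $Z$ is
stable under $\mathrm{Aut}(\CC/L)$, so it is defined by polynomials over $L$.

After clearing denominators, such a polynomial has the form $p(x,\rho(b))$ with
$p$ defined over $\QQ$. The function $p(x,\rho(x))$ vanishes at the generic point
$b$, so it vanishes identically. Since $\rho(b')=\rho(b)$, we obtain
$p(b',\rho(b))=0$. Hence $b'\in Z$, and Lemma~\ref{lem:rel} is proved. \qed

\subsection{Assuming that two tests have the same response law}

We return to positive $K\times d$ matrices, with $b$ generic and $K\ge m$. It is
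enough to show that the submatrices $b_I'$ and $b_I$ are equivalent for every $I$
of size $m$. Indeed, any two rows $j,k$ determine $(\pi,\epsilon,c)$ in
\eqref{eq:equiv}, because the $2d$ numbers $\pm(\delta_{js}-\delta_{ks})$ are
distinct. Changing $I$ one item at a time then shows that the same
$(\pi,\epsilon,c)$ serves for all items.

\subsubsection{Implications for a given population}\label{sec:given}

Let $K\ge2m$ and fix a nondegenerate $G$. For each $I$, choose a disjoint set $J$
of $m$ items. Grouping items as in \citet{allman}, form the observable matrix
\[
H=(\mu_{A\cup B})_{A\subseteq I,\,B\subseteq J}
=\Big(\int y_A\,y_B\,dG\Big)_{A,B}.
\]
Its left kernel contains $\Rel_I(b)$, so its rank is at most $h(m)$.

The entries of $H$ are real analytic in $\delta$, because
$|1+e^{\delta_{ks}-\theta_s}|\ge1$ for all real $\theta_s$ when
$|\mathrm{Im}\,\delta_{ks}|\le\pi/2$. Consider a point at which $b_I$ is generic
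and $b_J=b_I$. There $H$ is the Gram matrix of the $y_A$ in $L^2(G)$, and it has
rank $h(m)$ by nondegeneracy. Some minor of order $h(m)$ is thus a nonzero
analytic function of $\delta$. For almost every $\delta$, therefore, the left
kernel of $H$ equals $\Rel_I(b)$ for every $I$.

A competitor $(b',G')$ has the same matrix $H$, whose left kernel must contain
$\Rel_I(b')$. Lemma~\ref{lem:rel} shows that $b'$ is equivalent to $b$.

\subsubsection{Implications for estimation}\label{sec:est}

Keep such $\delta$ and $G$. Sample moments estimate $H$ with error
$O_P(T^{-1/2})$. The rank $h(m)$ is known from the tree. The left singular
vectors for the $2^m-h(m)$ smallest singular values therefore estimate
$\Rel_I(b)$, and hence $\rho(b_I)$, at the same rate.

The finite group $\Gamma$ acts on the torus of matrices $b_I$ modulo column
scaling. Let $\iota_I$ be a finite list of generators over $\QQ$ for its ring of
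invariants. As for any finite group quotient, $\iota_I$ is proper, separates
orbits, and is an immersion at points with trivial stabilizer. These include all
generic points. By Section~\ref{sec:special}, $\iota_I(b_I)$ is fixed by
$\mathrm{Aut}(\CC/L)$, so its entries lie in $L$. It is thus a rational function
of $\rho(b_I)$ over $\QQ$. The same formula is defined and valid at every generic
matrix, so $\iota_I(b_I)$ can be estimated with error $O_P(T^{-1/2})$.

Regard $\iota=(\iota_I)_I$ as a function on real matrices $\delta$ with centered
columns. It is proper, its level set through the true matrix is the finite
equivalence class, and it is an immersion at each point of that class. Let
$\hat\delta$ minimize the distance from $\iota(\hat\delta)$ to the estimate of
$\iota$. Then $\iota(\hat\delta)-\iota(\delta)=O_P(T^{-1/2})$, and $\hat\delta$
lies within $O_P(T^{-1/2})$ of the class.

\subsubsection{Implications for almost every response law}\label{sec:almost}

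For almost every response law the second set of items can be much smaller.
Suppose that $K\ge m+d$ and $2^d>md$, and fix a generic $b$. The moment vectors
$(\mu_A)$ of all populations span a real vector space $V$, which is dual to the
real span of the $y_A$. Their affine hull is $V\cap\{\mu_\emptyset=1\}$.

Fix $I$ and a positive matrix $b_I'$ that is not equivalent to $b_I$. By
Lemma~\ref{lem:rel}, there is a real $Q\in\Rel_I(b')$ for which $w=Q(y)$ is not
the zero function. A moment vector in $V$ that satisfies the relations of $b_I'$,
multiplied by monomials in the other items, must annihilate $w\,y_B$ for every
$B$ disjoint from $I$. These functions span a space of dimension
$h(K-m)\ge h(d)=2^d$. Such vectors therefore form a subspace of $V$ of
codimension at least $2^d$.

The matrix $b_I'$ has $md$ entries. The union of these subspaces over all
inequivalent $b_I'$ and all $I$ is thus a semialgebraic cone of dimension at most
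$\dim V-2^d+md<\dim V$. It meets $\{\mu_\emptyset=1\}$ in a relatively null set.
The moments are linear functions of the response law, so the corresponding laws
also form a relatively null set. Every other law identifies $b$.

\subsection{Putting the pieces together}

\begin{theorem}\label{thm:main}
The integers $\kappa<\nu$ defined by \eqref{eq:cover} and \eqref{eq:nu} depend
only on $d$, and both equal $d\log_2d+O(d\log\log d)$. The following hold for
every Rasch tree with $d$ processes, as defined in Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] Suppose that there are two categories. If $K\le\kappa$, then for
almost every $\delta$ no nonzero function of the responses has mean zero at every
ability. If $K\ge\nu$, such a function exists for every $\delta$.
\item[(b)] Suppose that there are two categories and $K\le\kappa$. For almost
every $\delta$ and every nondegenerate $G$, each $\delta'$ in a neighborhood of
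$\delta$ reproduces the response law with some population $G'$.
\item[(c)] Suppose that $K\ge4\nu$. For every nondegenerate $G$ and almost every
$\delta$, the difficulties are identified up to the equivalence
\eqref{eq:equiv}. An estimator that uses no knowledge of $G$ recovers their class
with error $O_P(T^{-1/2})$.
\item[(d)] Suppose that $K\ge2\nu+d$ and that $d$ is large enough for
$2^d>2\nu d$. For almost every $\delta$, the difficulties are identified at almost
every response law that $\delta$ can produce, with respect to Lebesgue measure on
the affine hull of these laws.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:indep} and $h(\nu)<2^\nu$. Part (b) was proved
in Section~\ref{sec:short}, part (c) in Sections~\ref{sec:given}
and~\ref{sec:est}, and part (d) in Section~\ref{sec:almost}.
\end{proof}

The null set of difficulties in (c) may depend on $G$. This dependence disappears
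if a test of at least $2\nu$ items is given twice, independently and at unchanged
abilities. The matrix $H$ is then itself a Gram matrix, and every generic $b$ is
identified in every nondegenerate population.

Under binary scoring, person-free restrictions thus appear at
$(1+o(1))\,d\log_2d$ items for every Rasch tree, and generic identification
follows within a constant factor. We have not determined the leading constant for
identification. It lies between $1$ and $4$ in the sense of (c), and between $1$
and $2$ in the sense of (d). Theorem~\ref{thm:main} does not cover trees with
respondent-only, item-only or global probabilities. The PNT tree has all three
and is covered, with its full scoring, by Theorem~\ref{thm:pnt}. We do not know
whether two items would suffice there.

\end{document}
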